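\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\vr{\upsilon}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\Var{\mathrm{Var}}
\newcommand\bld[1]{\boldsymbol{#1}}

\begin{document}

\title{Kelly Betting: Recovering the Game from Its Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For iid returns $r$ with a finite second logarithmic moment, the risk of betting a constant fraction $f$ of wealth can be measured by the asymptotic variance $\vr(f)=\Var[\ln(1+fr)]$. We ask to what extent the curve $\vr$ determines the distribution of $r$. We show that two games with the same curve are always ordered by first-order stochastic dominance, and we characterize all such pairs through a random weighted average. At most one real parameter is left free. It disappears if the distribution has an atom strictly inside its range, and it is present for every positive Lipschitz density on a compact interval. For a biased coin we find its exact range. In particular, there is a fair game that is exactly as risky as the coin at every fraction.
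\end{abstract}

\maketitle

\section{Introduction}

A gambler who stakes a fixed fraction $f$ of current wealth on each of many independent bets with return $r$ sees the wealth grow at the exponential rate $g(f)=\bE[\ln(1+fr)]$. Kelly \cite{Kelly} proposed using the fraction $f^*$ that maximizes this rate, and Breiman \cite{Breiman} proved that this choice is asymptotically optimal. The resulting wealth swings widely, so smaller fractions are often preferred. MacLean, Ziemba and Blazenko \cite{MZB} select them by trading growth against several measures of security.

Another measure comes from the central limit theorem for the logarithm of wealth; see Lototsky and Pollok \cite{LP}. Dinis, Unterberger and Lacoste \cite{DUL} describe the trade-off between the mean and the standard deviation of the growth rate in horse races. Hakobyan and Lototsky \cite{HL} take the asymptotic variance $\vr(f)=\Var[\ln(1+fr)]$ as the basic measure of risk. They prove that it increases with $f$ and combine it with $g$ into an asymptotic Sharpe ratio and a ridge coefficient. In these works the game is given and the risk is computed from it.

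We go in the opposite direction: \emph{if the risk is known at every fraction, how much is known about the game?} The growth curve $g$ determines the game, because $g'$ is essentially the Stieltjes transform of the law of $r$. The risk need not. If returns follow a Brownian motion with drift, then $\vr(f)=f^2\sigma^2$ and the drift is invisible. In discrete time a shift of a non-constant $r$ does change $\vr$, but a biased coin and its mirror image still have the same curve. The closest problem known to us belongs to reliability theory, where Gupta and Kirmani \cite{GK} show that the variance of the residual life characterizes a lifetime distribution. We have not found the question for $\vr$ in the literature.

For iid returns $r\geq-1$ with $\bE[\ln^2(2+r)]<\infty$, we prove the following.
\begin{enumerate}
\item Two games have the same variance curve if and only if the difference of their distribution functions is a multiple of the density of an explicit random average (Theorem \ref{th:pairs}). One of the games then stochastically dominates the other. Consequently, the variance curve and a single value of $g$ determine the game.
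\item If $r$ has an atom strictly inside its range, then the variance curve alone determines the game (Theorem \ref{th:atom}). This covers every discrete game with at least three outcomes.
\item The curve of a coin with $\bP(r=1)=p\in(1/2,1)$ is shared by exactly one game of each mean in $[1-2p,2p-1]$, and by no other game (Theorem \ref{th:coin}). A positive Lipschitz density on a compact interval also shares its curve with a continuum of games (Theorem \ref{th:smooth}).
\end{enumerate}
We also show that the ridge coefficient determines a game among those with finite mean, and we extend the results in (1) and (2) to several assets with bounded returns.

The random average in (1) is a perpetuity in the sense of Vervaat \cite{Vervaat}. Its weights come from a regenerative composition structure of Gnedin and Pitman \cite{GP}, the one that Iksanov \cite{Iksanov} connects with the harmonic descent chain of Aldous, Janson and Li \cite{AJL}. Transform identities for random averages go back to Cifarelli and Regazzini \cite{CR}; see Pitman's survey \cite{Pitman}. Our sign argument adapts the idea of Kato's inequality \cite{Kato}. The existence proofs use a monotone scheme similar to those for nonlocal conservation laws \cite{DHL}.

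Section \ref{sec:model} sets up the problem. Section \ref{sec:pairs} describes the pairs of games with equal risk. Section \ref{sec:unique} treats games with atoms, the coin, and games with a density. Section \ref{sec:multi} deals with several assets.

Below, ``a.e.'' refers to Lebesgue measure, $|S|$ is the Lebesgue measure of a set $S$, and $C$ is a finite constant whose value can change from line to line.

\section{The Standard Model}\label{sec:model}

\begin{dfn}
A {\tt game} is a probability distribution $\mu$ on $[-1,\infty)$ such that
\begin{equation}\label{log2}
\int\ln^2(2+x)\,\mu(dx)<\infty .
\end{equation}
If $r$ has distribution $\mu$, then the {\tt growth curve} and the {\tt variance curve} of the game are
$$
g(f)=\bE[\ln(1+fr)],\qquad \vr(f)=\Var[\ln(1+fr)],\qquad 0<f<1 .
$$
Two different games with the same variance curve are called {\tt twins}.
\end{dfn}

Condition \eqref{log2} is what makes $\vr$ finite. It allows infinite means, as in the squared Cauchy model of \cite{HL}. The asymptotic Sharpe ratio and the ridge coefficient of \cite{HL} are $g/\sqrt{\vr}$ and $g-\gamma\vr$, where $\gamma>0$.

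We write $F(x)=\bP(r\leq x)$, $G=1-F$, and $m=\bE[r]$. The {\tt range} of the game is the interior $(a,b)$ of the smallest closed interval carrying $\mu$; on the range, $0<F<1$. For games $\mu_0,\mu_1$, all these objects carry the same subscripts. We always put
$$
z=1/f>1,\qquad \phi_z(x)=\frac1{z+x}=\frac{d}{dx}\ln(1+fx).
$$

We will twice use the following fact:
\begin{equation}\label{inj}
\int_{-1}^\infty\frac{|h(t)|}{(2+t)^2}\,dt<\infty\ \text{ and }\ \int_{-1}^\infty\frac{h(t)}{(z+t)^2}\,dt=0\ \text{ for all } z>1\quad\Longrightarrow\quad h=0\ \text{a.e.}
\end{equation}
To see this, differentiate repeatedly at $z=2$ and substitute $s=1/(2+t)$. The result is a finite signed measure on $[0,1]$ with all moments equal to zero.

\begin{prop}\label{prop:range}
Twins have the same range. If twins are concentrated on $[a,b]$, then their images under $x\mapsto a+b-x$ are also twins.
\end{prop}

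\begin{proof}
For $x<y$, the indicators of $\{r>x\}$ and $\{r>y\}$ have covariance $F(x)G(y)$. This gives Hoeffding's formula
\begin{equation}\label{hoeff}
\vr(f)=2\iint_{x<y}F(x)G(y)\,\phi_z(x)\phi_z(y)\,dx\,dy .
\end{equation}
Since $(y-x)\phi_z(x)\phi_z(y)=\int_x^y(z+t)^{-2}dt$, we get
$$
\vr(f)=2\int_{-1}^\infty\frac{\Lambda(t)}{(z+t)^2}\,dt,\qquad \Lambda(t)=\iint_{x<t<y}\frac{F(x)G(y)}{y-x}\,dx\,dy .
$$
By \eqref{inj}, $\vr_0=\vr_1$ if and only if $\Lambda_0=\Lambda_1$ a.e. The function $\Lambda$ is positive exactly on the range, and reflecting the game reflects $\Lambda$.
\end{proof}

\begin{rem}\label{rem:moments}
Let $r$ be bounded and $H_n=1+\frac12+\dots+\frac1n$. For $n\geq2$, the coefficient of $(-f)^n$ in the Taylor series of $\vr$ is
\begin{equation}\label{moments}
\frac{2H_{n-1}}{n}\,\bE[r^n]-\sum_{j=1}^{n-1}\frac{\bE[r^j]\,\bE[r^{n-j}]}{j(n-j)} .
\end{equation}
So in the bounded case it is elementary that $\vr$ and $m$ determine the game. The recursion does not tell us which values of $m$ lead to probability distributions or how these distributions compare, and it is unavailable for heavy tails.
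\end{rem}

\section{Games with Equal Risk}\label{sec:pairs}

\subsection{A Random Average}
Fix a game $\mu$. For $x,y\geq-1$ and $0<u<1$, write $x_u=x+u(y-x)$ and define
$$
\cA\phi(x)=\int\!\!\int_0^1\big(\phi(x_u)-\phi(x)\big)\,\frac{du}{u}\,\mu(dy).
$$
The operator is connected with our problem by the identity
\begin{equation}\label{key}
\int_0^1\big(\phi_z(x_u)-\phi_z(x)\big)\frac{du}u=\phi_z(x)\ln\frac{z+x}{z+y},\quad\text{so}\quad
\cA\phi_z(x)=\phi_z(x)\big(\ln(1+fx)-g(f)\big).
\end{equation}

The ratio $(2+x_u)/(2+x)$ lies between $1-u$ and $1+u(2+y)$. Hence, if $\phi$ is locally Lipschitz and $|\phi'(x)|\leq1/(2+x)$, then
\begin{equation}\label{dom}
|\phi(x_u)-\phi(x)|\leq\Theta(u,y):=\ln\big(1+u(2+y)\big)-\ln(1-u).
\end{equation}
Because $\int_0^1\ln(1+cu)\,du/u\sim\frac12\ln^2c$ as $c\to\infty$, condition \eqref{log2} gives
$$
C_\mu:=\int\!\!\int_0^1\Theta(u,y)\,\frac{du}u\,\mu(dy)<\infty .
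$$
In particular, $|\cA\phi|\leq C_\mu$ for such $\phi$. Let $\mathcal C$ be the class of bounded $C^1$ functions on $[-1,\infty)$ with $|\phi'(x)|\leq1/(2+x)$.

\begin{dfn}
Let $(\tau_i,u_i,Y_i)$ be the points of a Poisson process on $(0,\infty)\times(0,1)\times[-1,\infty)$ with intensity $d\tau\,u^{-1}du\,\mu(dy)$. The {\tt random average} of $\mu$ is
\begin{equation}\label{M}
M_\mu=\sum_iP_iY_i,\qquad\text{where}\quad P_i=u_iA_{\tau_i-},\quad A_\tau=\prod_{\tau_i\leq\tau}(1-u_i).
\end{equation}
\end{dfn}

The process $-\ln A_\tau$ is a driftless subordinator with mean $\pi^2\tau/6$. Therefore $A_\tau\to0$ exponentially fast, and the weights $P_i$, which are the sizes of the jumps of $A$, add up to one. The variables $Z_n=\sum_{n<\tau_i\leq n+1}u_i(2+Y_i)$ are iid with $\bE[\ln(1+Z_n)]\leq C_\mu$. So $\ln(1+Z_n)=o(n)$ and $\sum_iP_i|Y_i|\leq\sum_{n\geq0}A_nZ_n<\infty$ with probability one.

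\begin{prop}\label{prop:inv}
A finite measure $\nu$ on $[-1,\infty)$ satisfies $\int\cA\phi\,d\nu=0$ for all $\phi\in\mathcal C$ if and only if it is a multiple of the law of $M_\mu$.
\end{prop}

\begin{proof}
Put $X^x_\tau=A_\tau x+\sum_{\tau_i\leq\tau}P_iY_i$ and $T_\tau\phi(x)=\bE[\phi(X_\tau^x)]$. Since $2+X^x_\tau\geq A_\tau(2+x)$, the functions $x\mapsto\phi(X^x_\tau)$ and $T_\tau\phi$ belong to $\mathcal C$ whenever $\phi$ does. The path $\tau\mapsto X_\tau^x$ is pure jump with finite variation, and
$$
X^x_{\tau_i}=X_{\tau_i-}^{\,x+u_i(Y_i-x)} .
$$
The compensation formula for Poisson processes, with the bound \eqref{dom}, gives
\begin{equation}\label{back}
T_\tau\phi(x)-\phi(x)=\int_0^\tau\cA T_s\phi(x)\,ds .
\end{equation}

If $\nu$ annihilates $\cA\mathcal C$, then \eqref{back} implies $\int\phi\,d\nu=\int T_\tau\phi\,d\nu$. As $\tau\to\infty$ we have $X^x_\tau\to M_\mu$, so $\int\phi\,d\nu=\nu(\bR)\,\bE[\phi(M_\mu)]$ for all $\phi\in\mathcal C$. This identifies $\nu$.

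Conversely, $M_\mu=X_\tau^{M'}$, where $M'$ is built from the points after time $\tau$. It is a copy of $M_\mu$ independent of the earlier points. Thus $\bE[T_\tau\phi(M_\mu)]=\bE[\phi(M_\mu)]$, and \eqref{back} gives $\tau^{-1}\int_0^\tau\bE[\cA T_s\phi(M_\mu)]\,ds=0$. Now let $\tau\to0$, using \eqref{dom} and dominated convergence.
\end{proof}

\subsection{The Adjoint Equation}
The substitution $t=x_u$ and Fubini's theorem give
$$
\cA\phi(x)=\int\big(\phi(t)-\phi(x)\big)k(x,t)\,dt=\int\phi'(t)K(x,t)\,dt,
$$
where
$$
k(x,t)=\begin{cases}G(t)/(t-x),&t>x,\\ F(t)/(x-t),&t<x,\end{cases}
\qquad
K(x,t)=\begin{cases}\int_t^\infty k(x,s)\,ds,&t>x,\\ -\int_{-\infty}^tk(x,s)\,ds,&t<x.\end{cases}
$$
The function $k(x,\cdot)$ vanishes to the left of $-1$ and is non-decreasing on $(-1,x)$. Therefore
\begin{equation}\label{Kk}
-K(x,t)\leq(1+t)\,k(x,t),\qquad t>-1,\ t\neq x .
\end{equation}

Call a function $Q$ on $\bR$ {\tt admissible} if it has bounded variation, vanishes on $(-\infty,-1)$, and satisfies $\int_{-1}^\infty|Q(x)|\,\frac{\ln(3+x)}{2+x}\,dx<\infty$. For such $Q$, define
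\begin{align*}
B_Q(t,h)&=F(t)Q(t+h)+G(t)Q(t-h)-Q(t)\big(F(t-h)+G(t+h)\big),\qquad h>0,\\
\cA^*Q(t)&=\int_0^\infty B_Q(t,h)\,\frac{dh}h,\qquad J_Q(t)=\int Q(x)K(x,t)\,dx,\qquad I_Q(t)=\int_{-1}^tQ(x)\,dx .
\end{align*}

\begin{prop}\label{prop:adj}
For admissible $Q$, these integrals converge absolutely for a.e.\ $t$, and the following hold.
\begin{enumerate}
\item $\int_{-1}^\infty\big(|I_Q|+|J_Q|\big)(2+t)^{-2}dt<\infty$. Moreover, $\int Q\,\cA\phi\,dx=\int\phi'J_Q\,dt$ for every Lipschitz $\phi$ with $|\phi'(t)|\leq C(2+t)^{-2}$ on $[-1,\infty)$.
\item $\int|B_Q(t,h)|\,dt\leq Ch$. For each $h_0>0$, the integral $\int_{h_0}^\infty|B_Q(t,h)|\,dh/h$ is locally bounded in $t$.
\item $J_Q(t)=-\int_{-1}^t\cA^*Q(s)\,ds$ for a.e.\ $t$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\phi_2$ is monotone, the first identity in \eqref{key} gives
$$
\int_{-1}^\infty\frac{|K(x,t)|}{(2+t)^2}\,dt=\frac1{2+x}\int\Big|\ln\frac{2+x}{2+y}\Big|\,\mu(dy)\leq C\,\frac{\ln(3+x)}{2+x}.
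$$
Part (1) follows by Fubini's theorem.

For (2), write
$$
B_Q=F(t)\big(Q(t+h)-Q(t)\big)+G(t)\big(Q(t-h)-Q(t)\big)+Q(t)\big(F(t+h)-F(t-h)\big).
$$
The first bound holds because $Q$ and $F$ have bounded variation. The second holds because $|Q(x)|/x$ and $G(x)/x$ are integrable at $+\infty$, while $Q$ and $F$ vanish on $(-\infty,-1)$. In particular, $\cA^*Q$ is locally integrable.

For (3), let $\phi\in C^1_c(\bR)$. For each $h$,
\begin{multline}\label{dual}
\int\phi(t)B_Q(t,h)\,dt\\
=\int Q(x)\Big[\big(\phi(x-h)-\phi(x)\big)F(x-h)+\big(\phi(x+h)-\phi(x)\big)G(x+h)\Big]dx .
\end{multline}
Integrating against $dh/h$ gives $\int\phi\,\cA^*Q=\int Q\,\cA\phi=\int\phi'J_Q$. Thus $J_Q'=-\cA^*Q$ as distributions, and both $J_Q$ and $\cA^*Q$ vanish on $(-\infty,-1)$.
\end{proof}

\subsection{Comparison of Two Games}
Given games $\mu_0$ and $\mu_1$, set
$$
\mu=\tfrac12(\mu_0+\mu_1),\qquad D=F_0-F_1 .
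$$
Objects without a subscript now refer to $\mu$. By \eqref{log2}, both $D$ and $|D|$ are admissible. We have $g_1^2-g_0^2=2g\,(g_1-g_0)$, so integration by parts and \eqref{key} give
\begin{equation}\label{diff}
g_1(f)-g_0(f)=\int D\,\phi_z\,dx,\qquad \vr_1(f)-\vr_0(f)=2\int D\,\cA\phi_z\,dx .
\end{equation}
For a fixed midpoint $\mu$, equality of the variance curves is therefore a linear equation for $D$.

\begin{thm}\label{th:sign}
Suppose that $\vr_1-\vr_0=2\lambda(g_1-g_0)$ on $(0,1)$ for some constant $\lambda\geq0$. Then either $F_0\geq F_1$ everywhere or $F_0\leq F_1$ everywhere.
\end{thm}

\begin{proof}
By \eqref{diff} and Proposition \ref{prop:adj}(1), $\int_{-1}^\infty(J_D+\lambda I_D)(z+t)^{-2}dt=0$ for all $z>1$. Then \eqref{inj} and Proposition \ref{prop:adj}(3) give
\begin{equation}\label{stat}
J_D+\lambda I_D=0,\qquad \cA^*D=\lambda D\qquad\text{a.e.}
\end{equation}
Let $s(t)=1$ if $D(t)\geq0$ and $s(t)=-1$ otherwise. Put $e_t(x)=|D(x)|-s(t)D(x)$, so that $e_t\geq0$ and $e_t(t)=0$. Consider the locally absolutely continuous function
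$$
w(t)=\int_{-1}^t\big(\cA^*|D|-\lambda|D|\big)(x)\,dx,\qquad t\geq-1 .
$$
It equals $-J_{|D|}-\lambda I_{|D|}$ a.e., so $w(t)(2+t)^{-2}$ is integrable.

We have $B_{|D|}(t,h)-s(t)B_D(t,h)=F(t)e_t(t+h)+G(t)e_t(t-h)$. Together with the second equation in \eqref{stat}, this gives, for a.e.\ $t$,
$$
w'(t)=\cA^*|D|(t)-s(t)\cA^*D(t)=\int e_t(x)k(x,t)\,dx\geq0 .
$$
The first equation in \eqref{stat} and the inequality \eqref{Kk} give, for a.e.\ $t$,
$$
w(t)=-\int e_t(x)K(x,t)\,dx-\lambda\int_{-1}^te_t(x)\,dx\leq(1+t)\,w'(t).
$$
Hence $w(t)/(1+t)$ is non-negative and non-decreasing. This is compatible with the integrability of $w(t)(2+t)^{-2}$ only if $w\equiv0$. Consequently, $\int e_t(x)k(x,t)\,dx=0$ for a.e.\ $t$.

If $\mu_0\neq\mu_1$, then the range of $\mu$ is not empty, and we can choose such a $t$ in the range. There $k(x,t)>0$ for all $x\neq t$, so $|D|=s(t)D$ a.e. By right continuity, $D$ has one sign everywhere.
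\end{proof}

\begin{thm}\label{th:pairs}
Two games $\mu_0,\mu_1$ have the same variance curve if and only if there is a real number $\Delta$ such that
\begin{equation}\label{main}
\big(F_0(x)-F_1(x)\big)\,dx=\Delta\,\bP(M_\mu\in dx),\qquad\mu=\tfrac12(\mu_0+\mu_1).
\end{equation}
If the means are finite, then $\Delta=m_1-m_0$.
\end{thm}

\begin{proof}
A positive multiple of $\phi_z$ belongs to $\mathcal C$. So \eqref{main} implies $\vr_0=\vr_1$, by Proposition \ref{prop:inv} and \eqref{diff}.

Conversely, let $\vr_0=\vr_1$. By Theorem \ref{th:sign} with $\lambda=0$, we may assume $D\geq0$. By \eqref{stat} and Proposition \ref{prop:adj}(1),
\begin{equation}\label{test}
\int D\,\cA\phi\,dx=0\quad\text{for every Lipschitz $\phi$ that is constant near $+\infty$.}
\end{equation}

We first show that $D$ is integrable. Let $\ell(x)=\ln(2+x)$. By \eqref{dom} and dominated convergence,
$$
\lim_{x\to\infty}\cA\ell(x)=\int_0^1\ln(1-u)\,\frac{du}u=-\frac{\pi^2}6 .
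$$
So $\cA\ell\leq-1$ on some half-line $[x_0,\infty)$. For $R>x_0$, the function $\phi(x)=\ell(\min(x,R))$ satisfies $\cA\phi\leq\cA\ell$ on $[-1,R]$ and $\cA\phi\leq0$ on $(R,\infty)$. Then \eqref{test} gives $\int_{x_0}^RD\leq C_\mu\int_{-1}^{x_0}D$. Letting $R\to\infty$, we get $\Delta:=\int D<\infty$.

Now take any $\phi\in\mathcal C$, apply \eqref{test} to $\phi(\min(x,R))$, and let $R\to\infty$ using \eqref{dom}. This gives $\int D\,\cA\phi=0$, and Proposition \ref{prop:inv} yields \eqref{main}. Finally, $\int D=m_1-m_0$ when the means are finite.
\end{proof}

\begin{cor}\label{cor:one}
Twins can be labeled so that $\mu_1$ stochastically dominates $\mu_0$, and then $g_1>g_0$ and $g_1'>g_0'$ on $(0,1)$. A game is determined by its variance curve together with any one of the following:
\begin{itemize}
\item the growth rate at one given fraction;
\item the mean, if it is finite;
\item the Kelly fraction $f^*$, if it lies in $(0,1)$.
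\end{itemize}
\end{cor}

\begin{proof}
Label the twins so that $\Delta>0$. By \eqref{diff} and \eqref{main},
$$
g_1(f)-g_0(f)=\Delta\,\bE\Big[\frac f{1+fM_\mu}\Big]>0,\qquad g_1'(f)-g_0'(f)=\Delta\,\bE\Big[\frac1{(1+fM_\mu)^2}\Big]>0 .
$$
So twins cannot share a value of $g$ or a zero of $g'$. They cannot share a finite mean because $\Delta\neq0$.
\end{proof}

The ridge coefficient mixes growth into the risk, and this removes the remaining parameter.

\begin{cor}
Fix $\gamma>0$. If $g_0-\gamma\vr_0=g_1-\gamma\vr_1$ on $(0,1)$, then the two games are stochastically ordered. If both also have finite means, then $\mu_0=\mu_1$.
\end{cor}

\begin{proof}
The ordering is Theorem \ref{th:sign} with $\lambda=1/(2\gamma)$. For $f\leq1/2$ and $x\geq-1$, both $|\ln(1+fx)|$ and $\ln^2(1+fx)$ are at most $2f|x|$. So for a game with finite mean, dominated convergence gives $(g(f)-\gamma\vr(f))/f\to m$ as $f\to0$. Thus $\int D=0$, and $D$ has one sign.
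\end{proof}

\begin{rem}
For bounded $\mu$, Proposition \ref{prop:inv} applied to $x^n$ gives
$$
\bE[M_\mu^n]=\sum_{j=1}^n\frac{1}{jH_n}\,\bE[r^j]\,\bE[M_\mu^{n-j}].
$$
The weights $1/(jH_n)$ are the transition probabilities of the harmonic descent chain \cite{AJL}. For the fair coin, $M_\mu$ is uniform on $(-1,1)$. This follows from \eqref{main}, applied to a biased coin and its mirror image.
\end{rem}

\section{Uniqueness and Non-Uniqueness}\label{sec:unique}

\subsection{Games with an Atom}
The left side of \eqref{main} has a density of bounded variation. We show that an atom inside the range is incompatible with this.

\begin{thm}\label{th:atom}
Suppose that, for some number $c$, the events $\{r<c\}$, $\{r=c\}$ and $\{r>c\}$ all have positive probability. Then the game has no twin.
\end{thm}

\begin{proof}
Suppose that it has one. The midpoint $\mu$ has an atom of mass $\beta>0$ at the point $c$ of its range $(a,b)$. By Theorem \ref{th:sign} and \eqref{stat}, the function $Q=|D|$ is admissible, is not a.e.\ zero, and satisfies $\cA^*Q=0$ a.e.

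\emph{Step 1: $Q>0$ a.e.\ on $(a,b)$.} If $t\in(a,b)$ and $Q(t)=0$, then $\cA^*Q(t)=\int Q(x)k(x,t)\,dx>0$. This can happen only on a null set.

\emph{Step 2: both one-sided limits $Q(c\pm)$ are positive.} Choose continuity points $a'<c<b'$ of $Q$ in $(a,b)$ at which $Q>0$. Then choose $h_0,\eta_0>0$ such that $Q\geq\eta_0$ on $[a'-h_0,a']\cup[b',b'+2h_0]$. For $0<\eta<\eta_0$, put
$$
S=\{t\in[a',b']:Q(t)<\eta\},\qquad U=(\eta-Q)\mathbf 1_S .
$$
On $[a'-h_0,b'+h_0]$ we have $Q\geq\eta-U$, with equality on $S$. So for $t\in S$ and $h\leq h_0$,
$$
B_Q(t,h)\geq\eta\big(F(t+h)-F(t-h)\big)-B_U(t,h)\geq-B_U(t,h).
$$
The change of variables behind \eqref{dual}, with $\phi=1$, shows that $\int_\bR B_U(t,h)\,dt=0$. Also $B_U(t,h)\geq0$ for $t\notin S$. Hence $\int_SB_Q(t,h)\,dt\geq0$ for $h\leq h_0$.

For the remaining $h$ and for $t\in S$, keep only those gains that come from $t+h\in[b'+h_0,b'+2h_0]$:
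$$
\int_{h_0}^\infty B_Q(t,h)\,\frac{dh}h\geq\frac{F(a')\,\eta_0h_0}{b'-a'+2h_0}-\eta\int_{h_0}^\infty\big(F(b'-h)+G(a'+h)\big)\frac{dh}h .
$$
The right side is positive for small $\eta$. Since $\int_S\cA^*Q=0$, we get $|S|=0$ for such $\eta$. Thus $Q(c\pm)\geq\eta$.

\emph{Step 3: the contradiction.} Let $Q_*=\min\big(Q(c-),Q(c+)\big)>0$ and $\varepsilon=\beta Q_*/4$. Let $S_\delta$ be the open interval of length $\delta$ with endpoint $c$, on a side where the limit of $Q$ is $Q_*$. Choose $h_1>0$ such that $Q(x)\geq Q_*-\varepsilon$ for $0<|x-c|<2h_1$ and $Q\leq Q_*+\varepsilon$ on $S_{h_1}$.

If $t\in S_\delta$ and $\delta<h<h_1$, then $t-h<c<t+h$, so $F(t-h)+G(t+h)\leq1-\beta$. Therefore
$$
B_Q(t,h)\geq Q_*-\varepsilon-(Q_*+\varepsilon)(1-\beta)\geq\beta Q_*/2 .
$$
By Proposition \ref{prop:adj}(2), the values $h\leq\delta$ and $h\geq h_1$ contribute at most $C\delta$ in absolute value to $\int_{S_\delta}\cA^*Q$. Hence
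$$
0=\frac1\delta\int_{S_\delta}\cA^*Q\,dt\geq\frac{\beta Q_*}2\ln\frac{h_1}\delta-C,
$$
which is false for small $\delta$.
\end{proof}

For instance, a game in which one can win, lose or tie is determined by its variance curve, whatever the distribution of the wins and losses.

\subsection{Construction of Twins}
Let $\mu_0$ be concentrated on a compact interval $[a,b]$. For $n\geq3$, put $t_i=a+i(b-a)/n$. Let $\mathcal X_n$ be the set of non-decreasing sequences $x=(x_i)_{i\in\mathbb Z}$ with $x_i=0$ for $i\leq0$ and $x_i=1$ for $i\geq n$. We view $\mathcal X_n$ as a subset of $\bR^{n-1}$. Define $y\in\mathcal X_n$ by $y_i=F_0(t_i)$ for $0<i<n$, and set
$$
N_i(x)=\sum_{h\geq1}\frac{x_i(1-x_{i+h})-(1-x_i)x_{i-h}}h,\qquad V_i(x)=N_i(y)-N_i(x),\qquad 0<i<n .
$$
We record three algebraic properties. First, for any numbers $\psi_i$,
\begin{equation}\label{sum}
\sum_{0<i<n}\psi_iN_i(x)=\sum_{0<i<j<n}x_i(1-x_j)\,\frac{\psi_i-\psi_j}{j-i};\qquad\text{in particular, }\sum_iV_i(x)=0 .
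\end{equation}
Second, $N_i(x)$ is non-increasing in every $x_j$ with $j\neq i$, so
\begin{equation}\label{comp}
x\leq y\ \text{ and }\ x_i=y_i\quad\Longrightarrow\quad V_i(x)\leq0 .
\end{equation}
Third, with $d_j(x)=x_{j+1}-x_j$ and $1\leq i\leq n-2$,
\begin{equation}\label{grad}
N_{i+1}(x)-N_i(x)=\sum_{h\geq1}\frac{\alpha_h(x)-\beta_h(x)}h,
\end{equation}
where the non-negative terms $\alpha_h$ and $\beta_h$ are
$$
\alpha_h(x)=d_i(x)\,(1-x_{i+1+h}+x_{i-h}),\qquad\beta_h(x)=x_i\,d_{i+h}(x)+(1-x_{i+1})\,d_{i-h}(x).
$$

\begin{prop}\label{prop:exist}
Suppose that, for all large $n$, there is a non-empty convex polytope $\Pi_n\subset\mathcal X_n$ with the following properties.
\begin{enumerate}
\item On $\Pi_n$, the quantity $n^{-1}\sum_i(y_i-x_i)$ equals a constant $\theta_n$, and $\theta_n\to\theta$.
\item At every $x\in\Pi_n$, the vector $V(x)$ belongs to the tangent cone of $\Pi_n$.
\end{enumerate}
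Then there is a game $\mu_1$ on $[a,b]$ with $\vr_1=\vr_0$ and $m_1=m_0+(b-a)\theta$.
\end{prop}

\begin{proof}
We use the projection argument of Hartman and Stampacchia \cite{HS}. By Brouwer's theorem, the map that sends $x$ to the point of $\Pi_n$ nearest to $x+V(x)$ has a fixed point $x^n$. The vector $V(x^n)$ lies in both the normal cone and the tangent cone, so it is zero. Taking $\psi_i=\phi_z(t_i)$ in \eqref{sum}, we get
$$
\sum_{0<i<j<n}x^n_i(1-x^n_j)\,\phi_z(t_i)\phi_z(t_j)=\sum_{0<i<j<n}y_i(1-y_j)\,\phi_z(t_i)\phi_z(t_j).
$$
By Helly's theorem, along a subsequence the step functions equal to $x_i^n$ on $[t_i,t_{i+1})$ converge a.e.\ to the distribution function $F_1$ of a game on $[a,b]$. Multiply the last equality by $2(b-a)^2/n^2$ and pass to the limit by bounded convergence. In view of \eqref{hoeff}, the result is $\vr_1=\vr_0$. Similarly, $m_1-m_0=\int_a^b(F_0-F_1)=(b-a)\theta$.
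\end{proof}

For the polytopes below, \eqref{sum} takes care of the equality constraint. So property (2) only has to be checked on each inequality constraint that is active at $x$.

\begin{thm}\label{th:coin}
Let $1/2<p<1$ and $q=1-p$. Consider the variance curve
$$
\vr(f)=pq\,\ln^2\frac{1+f}{1-f}
$$
of the coin with $\bP(r=1)=p$ and $\bP(r=-1)=q$. For every $m\in[q-p,\,p-q]$ there is exactly one game with this curve and mean $m$, and no other game has this curve. Each of these games is concentrated on $[-1,1]$, has mass at least $q$ at each endpoint, and has no other atoms.
\end{thm}

\begin{proof}
By Proposition \ref{prop:range}, any game with this curve has range $(-1,1)$. Its variance is $\lim_{f\to0}\vr(f)/f^2=4pq$, so $m^2\leq1-4pq=(p-q)^2$. Uniqueness for a given $m$ is Corollary \ref{cor:one}. Atoms in $(-1,1)$ are excluded by Theorem \ref{th:atom}.

For existence, let $\mu_0$ be the mirror image of the coin, so that $y_i=p$ for $0<i<n$ and $m_0=q-p$. For $0\leq\theta\leq p-q$, take
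$$
\Pi_n=\Big\{x\in\mathcal X_n:\ x_1\geq q,\ \ x_{n-1}\leq p,\ \ \sum_{0<i<n}(p-x_i)=(n-1)\theta\Big\}.
$$
It contains the vector with all entries equal to $p-\theta$. We check the three kinds of active constraints.

If $x_{n-1}=p$, then $V_{n-1}\leq0$ by \eqref{comp}. If $x_1=q$, then
$$
V_1=\sum_{j=2}^{n-1}\frac{pq-q(1-x_j)}{j-1}\geq0 .
$$
Finally, let $x_i=x_{i+1}=\xi$, so that $\alpha_h(x)=0$. The numbers $d_{i+h}(x)$ add up to $1-\xi$ and vanish for $h>n-1-i$. The numbers $d_{i-h}(x)$ add up to $\xi$ and vanish for $h>i$. By \eqref{grad},
$$
N_i(x)-N_{i+1}(x)\geq\xi(1-\xi)\Big(\frac1{n-1-i}+\frac1i\Big).
$$
For $x=y$ this holds with equality and $\xi=p$. Since $\xi(1-\xi)\geq pq$ on $[q,p]$, we get $V_{i+1}\geq V_i$.

Proposition \ref{prop:exist} now gives a game with mean $q-p+2\theta$. By construction, its distribution function lies between $q$ and $p$ on $[-1,1)$.
\end{proof}

\begin{exm}
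Take $p=3/4$ and $m=0$. The resulting game is symmetric, by uniqueness and Proposition \ref{prop:range}. Its moments can be computed from \eqref{moments}; for instance, $\bE[r^2]=3/4$ and $\bE[r^4]=123/176$. At $f=1/2$, the Kelly fraction of the coin, both games have $\vr\approx0.23$. The growth rate is about $0.13$ for the coin and about $-0.11$ for its fair twin. No choice of the fraction distinguishes the two games by their asymptotic variance.
\end{exm}

\begin{thm}\label{th:smooth}
Let $\mu_0$ be a game on a compact interval $[a,b]$ whose density is Lipschitz and strictly positive on $[a,b]$. Then, for every $m$ sufficiently close to $m_0$, there is exactly one game with variance curve $\vr_0$ and mean $m$.
\end{thm}

\begin{proof}
Uniqueness is Corollary \ref{cor:one}. By the reflection in Proposition \ref{prop:range}, it is enough to prove existence for $m>m_0$. The assumptions provide constants $0<\kappa\leq1\leq L$, independent of $n$, such that
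$$
\frac\kappa n\leq d_i(y)\leq\frac Ln,\qquad d_{i\pm h}(y)\leq d_i(y)+\frac{Lh}{n^2},\qquad 0\leq i<n,\ h\geq1 .
$$
For $0<\theta\leq\kappa/4$, take
$$
\Pi_n=\Big\{x\in\mathcal X_n:\ x\leq y,\ \ \sum_i(y_i-x_i)=n\theta\Big\}.
$$
It contains a multiple of the vector $y$. For $x\in\Pi_n$ and $h\geq0$, monotonicity gives $y_{i-h}-x_{i-h}\geq y_i-x_i-Lh/n$. Summing the positive parts over $h$, we get $n\theta\geq n(y_i-x_i)^2/(2L)$. Thus
\begin{equation}\label{close}
0\leq y_i-x_i\leq\varepsilon:=\sqrt{2L\theta}\qquad\text{for all } i .
\end{equation}

If $x_i=y_i$, then $V_i\leq0$ by \eqref{comp}. If $x_1=0$, then $V_1=N_1(y)\geq0$. It remains to consider $x_i=x_{i+1}$, in which case \eqref{grad} gives
$$
V_{i+1}-V_i=\sum_{h\geq1}\frac{\alpha_h(y)-\beta_h(y)+\beta_h(x)}h .
$$
Here $\alpha_h(y)\geq d_i(y)(1-3Lh/n)$ and $\beta_h(y)\leq d_i(y)+Lh/n^2$. Let $\delta=\kappa/(28L^2)$ and $H=\lfloor\delta n\rfloor$, with $n$ so large that $H\geq\delta n/2$. We estimate three parts of the sum.
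\begin{itemize}
\item Each term with $h\leq H$ is at least $-4L^2/n^2$.
\item Keeping only $H<h\leq2H$, we get $\sum_{h>H}\alpha_h(y)/h\geq\frac\kappa{2n}(1-6LH/n)$.
\item The partial sums $\sum_{h=1}^j\beta_h(x)=x_i(x_{i+j+1}-x_{i+1})+(1-x_{i+1})(x_i-x_{i-j})$ differ from those for $y$ by at most $6\varepsilon$, by \eqref{close}. Summation by parts gives $\big|\sum_{h>H}(\beta_h(x)-\beta_h(y))/h\big|\leq12\varepsilon/H$.
\end{itemize}
Altogether,
$$
n(V_{i+1}-V_i)\geq\frac\kappa2-\frac{7L^2H}n-\frac{12\varepsilon n}H\geq\frac\kappa4-\frac{24\varepsilon}\delta .
$$
This is non-negative for all sufficiently small $\theta$, so Proposition \ref{prop:exist} applies.
\end{proof}

\section{Beyond the Standard Model}\label{sec:multi}

With $d$ assets, the return $\bld r$ is a random vector in $[-1,\infty)^d$, and the variance curve becomes the {\tt variance surface}
$$
\vr(\bld f)=\Var[\ln(1+\bld f\cdot\bld r)],\qquad f^{(j)}>0,\quad\sum_{j=1}^df^{(j)}<1 .
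$$
The covariance matrix of returns, by itself, places no restriction on how two markets differ in the mean or in the shape of their distributions. The variance surface allows them to differ in one direction only.

\begin{thm}\label{th:multi}
Let $\bld r$ and $\tilde{\bld r}$ be bounded return vectors with the same variance surface, and put $\bld\Delta=\bE[\tilde{\bld r}]-\bE[\bld r]$.
\begin{enumerate}
\item The two vectors can be realized on one probability space so that $\tilde{\bld r}=\bld r+\xi\bld\Delta$ for a scalar random variable $\xi\geq0$.
\item If the law of $\bld r$ has an atom and is not concentrated on a line, then $\tilde{\bld r}$ has the same law as $\bld r$.
\end{enumerate}
\end{thm}

\begin{proof}
Both surfaces are analytic on a convex open set containing the open simplex and the origin. So they agree on an open ball $\mathcal B$ centered at the origin, which we take so small that $|\bld w\cdot\bld r|\leq1$ and $|\bld w\cdot\tilde{\bld r}|\leq1$ for $\bld w\in\mathcal B$. For these $\bld w$, the laws of $\bld w\cdot\bld r$ and $\bld w\cdot\tilde{\bld r}$ are games with the same variance curve.

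Define $\bld M$ by \eqref{M}, with vector marks drawn from the average of the laws of $\bld r$ and $\tilde{\bld r}$. Then $\bld w\cdot\bld M$ is the random average for the projected games. By Theorem \ref{th:pairs},
\begin{equation}\label{vec}
\bE[\phi(\tilde{\bld r})]-\bE[\phi(\bld r)]=\bE\big[\bld\Delta\cdot\nabla\phi(\bld M)\big]
\end{equation}
for all $\phi(\bld x)=\psi(\bld w\cdot\bld x)$ with $\bld w\in\mathcal B$ and $\psi\in C^1$. By linearity, \eqref{vec} holds for trigonometric polynomials, and by approximation on compact sets it holds for all $\phi\in C^1(\bR^d)$. If $\bld\Delta=0$, the two laws coincide.

Otherwise, choose linear coordinates $(s,\bld y)$ in which $\bld\Delta=(1,\bld0)$. Taking $\phi=\chi(\bld y)$ in \eqref{vec} shows that $\bld y$ has the same law in both markets. Next take $\phi=\chi(\bld y)\psi(s)$ with $\chi\geq0$ and with $\psi$ in a countable dense family of non-decreasing functions. This shows that, for almost every $\bld y$ under that law, the conditional law of $s$ in the second market dominates the one in the first. Coupling by conditional quantiles proves (1).

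For (2), let $\bld c$ be an atom. There are points $\bld x,\bld x'$ in the support of $\bld r$ such that $\bld x-\bld c$ and $\bld x'-\bld c$ are linearly independent. The set of $\bld w\in\mathcal B$ with $\bld w\cdot\bld x<\bld w\cdot\bld c<\bld w\cdot\bld x'$ is open and non-empty. Theorem \ref{th:atom} gives $\bld w\cdot\bld\Delta=0$ on this set, so $\bld\Delta=0$.
\end{proof}

In particular, among markets with bounded returns, one with finitely many scenarios that do not lie on a line is determined by its variance surface.

\section{Conclusions and Further Directions}

In the iid model, growth and risk are far from independent features of a game. The games with a given variance curve form a chain under stochastic dominance. When $\vr>0$, this chain is ranked in the same way by the growth rate, the asymptotic Sharpe ratio and the ridge coefficient, at every fraction. The chain is a single game in the presence of an interior atom. It is a full interval for the biased coin, and it contains an interval for a positive Lipschitz density on a compact interval.

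We have not found a criterion for the existence of a twin that covers every game. The squared Cauchy and Student models of \cite{HL} are subject to Theorem \ref{th:pairs}, but they are outside Theorem \ref{th:smooth}, and we do not know whether they have twins. Nor do we know whether the means of the bounded games with a given curve always fill an interval. For dependent returns, the asymptotic variance also involves serial covariances, and the corresponding inverse problem is not addressed here.

\end{document}
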